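\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\bits}{bits}

\title{Fixed Dimension $\ell_2$-Subspace Embeddings of Every Range of the Data,
With Application to Boxes and Halfplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a small summary of a matrix $A\in\R^{n\times d}$ whose rows carry keys.
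For every range $R$ of keys, with corresponding rows $A_R$, it yields a
$d\times d$ matrix $\tilde A_R$ such that
\[
\bigl|\,\norm{\tilde A_Rx}^2-\norm{A_Rx}^2\bigr|\le\eps\norm{Ax}^2
\qquad\text{for all }x\in\R^d .
\]
Row sampling achieves this with $\tilde O(d^2/\eps^2)$ bits. We show that
the optimal size is $\tilde\Theta(d^2/\eps^{4/3})$ bits for halfplanes in a
grid, and $\tilde\Theta(d^2/\eps)$ bits for boxes. Both follow from upper and lower
bounds for arbitrary range spaces in terms of one nuclear norm. These
exponents are the classical ones for $d=1$, but the matrix problem behaves
differently: (i) if no logarithmic factor is allowed, the exponent for
halfplanes is $2$; (ii) any exponent below $2$ for halfspaces in $\R^k$ implies
a Kakeya-type bound for tubes in $\R^k$.
\end{abstract}

\section{Introduction}

A regression or a PCA is often wanted for a part of the data that is
chosen after the data have been compressed, such as a period of time, a region of a map,
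or one side of a linear threshold. Let each row of $A\in\R^{n\times d}$ have
a \emph{key} in a finite set $\cZ$, and let $\cR$ be a family of subsets of
$\cZ$, the \emph{ranges}. Write $A_R$ for the rows with keys in $R$.
We ask for the size of the smallest summary from which one can compute,
for every $R\in\cR$, a matrix $\tilde A_R$ with
\begin{equation}\label{eq:goal}
\bigl|\,\norm{\tilde A_Rx}^2-\norm{A_Rx}^2\bigr|\le\eps\norm{Ax}^2
\qquad\text{for all }x\in\R^d .
\end{equation}
Two extreme cases are understood. For $d=1$ this is approximate range counting,
and discrepancy theory gives size $\tilde O(\eps^{-p})$, with $p=1$ for boxes and
$p=4/3$ for halfplanes \cite{MWW,Mat,WY}. For the single range $R=\cZ$,
Magdon-Ismail and Gittens \cite{MG} take the square root of the Gram matrix of
a sketch of $A$. This nonlinear embedding has $d$ rows whatever the accuracy.
In each case one beats the $\eps^{-2}$ of random sampling, for unrelated
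reasons. The available methods do not deliver both savings together.
\begin{itemize}\itemsep0pt
\item \emph{Row sampling.} Leverage score sampling \cite{DMM,Tropp} and a union
bound give \eqref{eq:goal} with $O(\eps^{-2}d\ln(d|\cR|))$ rows, hence
$\tilde O(d^2/\eps^2)$ bits. For large $d$, no reweighted subset of
$o(d/\eps^2)$ rows works in general, even for $R=\cZ$ \cite{ST}.
\item \emph{One scalar summary per entry.} The entries of $A_R\tp A_R$ are signed
range counts. Their errors accumulate in the spectral norm, and even
independent errors must be as small as $\eps/\sqrt d$. For halfplanes this
leads to size $d^{8/3}/\eps^{4/3}$.
\item \emph{One Gram matrix per cell.} One can partition the keys so that
every line crosses few cells, and collapse each cell to $d$ rows. However,
each $x$ puts its own weights $(Ax)_i^2$ on the rows, and for some $x$ all the
weight may lie in the crossed cells.
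\end{itemize}
The last obstacle is real. Besicovitch sets give matrices for which
thin strips in a great many directions each carry almost all the weight of some $x$.

Our contribution is to determine the optimal size for halfplanes and boxes, up to logarithmic
factors, for all $d$ and $\eps$. We start from the point of
\cite{MG}, that accuracy is free for anything kept as Gram information, provided that the embedding may be
a nonlinear function of it. We keep the vectors $A_R\tp A_Rx$ exactly
for a few \emph{landmark} pairs $(R,x)$. A row sample expresses any other
range in terms of the landmarks and estimates the small remainder.
The resulting matrix is accurate on each fixed vector, but need not be accurate in spectral norm.
The decoder repairs it using the symmetry of a Gram matrix. It finds a
basis in which one triangle of the estimate is reliable, reflects that triangle,
and takes a square root.

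\subsection{Notation}

We write $\norm\cdot$ for the Euclidean norm of a vector and the spectral norm
of a matrix. For a matrix, $\norm{\cdot}_p$ is the $\ell_p$-norm of its
singular values $\sigma_1\ge\sigma_2\ge\cdots$, with
$\norm\cdot_*=\norm\cdot_1$ and $\norm\cdot_F=\norm\cdot_2$. The entrywise product is
$\circ$. Row $i$ has key $z_i$, keys may repeat, and $D_R$ is the diagonal
matrix with entries $\mathbf 1[z_i\in R]$. A \emph{contraction} is a keyed matrix
$U$ with $\norm U\le1$, and its rows are $u_i\tp$.

Let $\bits(d,\eps)$ be the least length of a code for contractions with $d$
columns, and any number of rows, from which a decoder obtains matrices
$\hat M_R$ with
\[
\norm{\hat M_R-U\tp D_RU}\le\eps\qquad\text{for all }R\in\cR .
\]
A summary satisfying \eqref{eq:goal} gives such a code. Conversely, a code
together with $A\tp A$ gives \eqref{eq:goal}
(Corollary~\ref{cor:app}). Geometric ranges are taken on the grid
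$\cZ=[\Delta]^k$, where $\Delta\ge2$ and $k$ is fixed. The letters $c,C$
denote positive constants that depend at most on $k$ and vary from line to line.
Tildes on $O$ and $\Theta$ hide powers of $\ln(d\Delta/\eps)$.

\section{Our Results}

\subsection{Summaries for Arbitrary Range Spaces}

\begin{definition}[Nuclear Discrepancy]
A \emph{test} of a contraction $U$ is a vector $D_RUx$ with $R\in\cR$ and
$\norm x\le1$. A \emph{test matrix} $\Phi$ has tests of $U$ as its columns. For $s\ge d$,
let $\gamma(d,s)$ be the least $\gamma\ge1$ such that
\[
\norm\Phi_*\le\gamma\sqrt{ds}
\]
for every test matrix with $s$ columns of every contraction with $d$ columns.
\end{definition}

\begin{theorem}[Range Summary]\label{thm:upper}
For every range space and all $s\ge d$,
\[
\bits\Bigl(d,\ C\sqrt{\ln 2d}\cdot\gamma(d,s)\cdot\frac ds\Bigr)
\le C\,sd\,\ln^3\bigl(2s|\cZ||\cR|\bigr).
\]
\end{theorem}

\paragraph{Comments.}
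With $m=s/d$, the error is about $\gamma/m$, so $\gamma$ plays the part of the
discrepancy of $m$ points. The trivial bound $\gamma\le\sqrt m$ recovers the
rate of sampling. The encoder is randomized and succeeds with probability at least $4/5$.
It uses a number of arithmetic operations and spectral decompositions that is
polynomial in $n,s,|\cR|$. The decoder uses a number that is polynomial in the
size of the summary.

\begin{theorem}[Converse]\label{thm:converse}
Let $1\le p\le2$ and $K\ge1$. If $\bits(2d,\eps)\le Kd^2\eps^{-p}$ for all
$0<\eps<1$, then
\[
\gamma(d,s)\le CK^{1/p}(s/d)^{1-1/p}\ln 2s\qquad\text{for all }s\ge d .
\]
\end{theorem}

\paragraph{Comments.}
Up to logarithms, therefore, summaries of size $d^2\eps^{-p}$ exist exactly when
$\gamma(d,s)$ grows no faster than $(s/d)^{1-1/p}$. In particular, the summary of
Theorem~\ref{thm:upper} attains every exponent $p\ge1$ that any summary attains.

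\subsection{Halfplanes and Boxes}

\begin{theorem}[Optimal Size]\label{thm:main}
Let $d\ge2$ and $0<\eps\le c$.
\begin{enumerate}[label=(\roman*)]
\item For halfplanes in $[\Delta]^2$, with $\mu=\min\{\eps^{-4/3},\Delta^2\}$,
\[
c\,d^2\mu\le\bits(d,\eps)\le C\,d^2\mu\,\ln^6(d\Delta/\eps).
\]
\item For axis-parallel boxes in $[\Delta]^k$, with $\mu=\min\{\eps^{-1},\Delta^k\}$,
\[
c\,d^2\mu\le\bits(d,\eps)\le C\,d^2\mu\,\ln^{k+4}(d\Delta/\eps).
\]
\end{enumerate}
\end{theorem}

\paragraph{Comments.}
Part (i) is the main result. It saves a factor $\eps^{-2/3}$ over row sampling and
a factor $d^{2/3}$ over entrywise summaries. Its upper bound rests on a
Schatten-$4$ inequality for the incidence matrix of points and halfplanes.
Part (ii) is much easier, and its upper bound can also be obtained by
truncating the Gram matrix of each dyadic box. The lower bounds place no
restriction on the form of the summary.

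\subsection{Halfspaces and Besicovitch Sets}

For $0<\delta\le1$, a \emph{$\delta$-tube} in $\R^k$ with base $\xi$ and unit direction $\omega$ is
\[
T=\{\xi+t\omega+v:\ 0\le t\le1,\ v\perp\omega,\ \norm v\le\delta\}.
\]
Its \emph{shift} is $T+2\omega$. Call a finite family of $\delta$-tubes
\emph{admissible} if the shifts are pairwise disjoint. Its \emph{compression}
is the volume ratio $\sum|T|\big/|\bigcup T|$.

\begin{theorem}[Compressed Tubes Force the Sampling Rate]\label{thm:kakeya}
Let $k\ge2$, and suppose that an admissible family of $\delta$-tubes in $\R^k$ has
compression at least $r\ge C$. Then, for halfspaces in $[\Delta]^k$ with
$\Delta\ge C/\delta$, and all $d\ge C\delta^{-k}$,
\[
\bits(d,c/\sqrt r)\ge c\,r\,d^2 .
\]
\end{theorem}

\paragraph{Comments.}
In the plane, admissible families of arbitrarily large compression exist
\cite[Chapter X, Theorem 1]{Stein}. So for each $\eps\le c$, halfplanes require
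$cd^2/\eps^2$ bits once $d$ and $\Delta$ are large enough. Some factor that grows
with $d\Delta$ is thus necessary in Theorem~\ref{thm:main}(i). No such
factor occurs in the size of scalar $\eps$-approximations.

Next, suppose that halfspaces in $[\Delta]^k$ satisfy
$\bits(d,\eps)\le(d\Delta)^{o(1)}d^2\eps^{-p}$ for some $p<2$. The theorem gives
$r^{1-p/2}\le\delta^{-o(1)}$, so every admissible family in $\R^k$ has
compression $\delta^{-o(1)}$. This is a case of the tube doubling problem, which
in $\R^3$ was settled only together with the Kakeya set conjecture \cite{WZ}.
We do not determine the exponent for halfspaces when $k\ge3$.

\subsection{$\ell_2$-Applications}

\begin{corollary}[Embedding, Regression and Streams]\label{cor:app}
Let $A$ be any keyed matrix with $d$ columns.
\begin{enumerate}[label=(\roman*)]
\item From $A\tp A$ and $\bits(d,\eps/2)$ further bits one obtains
$d\times d$ matrices $\tilde A_R$ satisfying \eqref{eq:goal}.
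\item If $A=[X,-y]$, then for every $R$, every $\theta>\eps$ and every
constraint on $x$, this summary determines a minimizer of
$\norm{X_Rx-y_R}^2+\theta\norm{Xx-y}^2$ up to a factor
$(\theta+\eps)/(\theta-\eps)$ in the objective.
\item If $n\ge2$ rows with $b$-bit integer entries arrive in any order, then
\eqref{eq:goal} can be maintained while keeping
$O(\ln n)\cdot\bigl(\bits(d,c\eps/\ln n)+d^2(b+\ln n)\bigr)$ bits between arrivals.
\end{enumerate}
\end{corollary}

\paragraph{Comments.}
The objective in (ii) is a local fit shrunk towards the pooled fit.
Part (iii) bounds only the stored state. Its merging step uses exhaustive search.

\section{Related Work}

\paragraph{Related work for range summaries.}
For halfspaces in $\R^k$, the scalar exponent $2k/(k+1)$ is due to
Matou\v sek, Welzl and Wernisch \cite{MWW} and Matou\v sek \cite{Mat}, with the lower
bound of Alexander \cite{Alex}. See \cite{WY} for bit complexity and \cite{ACH}
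for merging. Singular values and nuclear norms of incidence matrices
are established tools in that theory \cite{Chaz,MNT}, and $\gamma$ is modelled on them.
For matrices, the closest work that we know treats prefixes or suffixes of a stream.
It has either error relative to a Frobenius norm \cite{Shi}, or error relative to the
suffix itself with $\tilde O(d/\eps^2)$ sampled rows \cite{BDM}. We have not seen the question
for general ranges stated in print. For halfplanes we know of no earlier bound
better than those in the introduction.

Several of our ingredients are borrowed. Correcting a sample by exactly known
totals is the regression estimator of survey sampling \cite{CSW}.
Square-root potentials are used for sparsification in \cite{ALO}. Attaching
a vector of hidden signs to the rows, to gain a factor $d$ in a lower bound, appears in
Li's work on $\ell_p$-embeddings \cite{Li}.

\paragraph{Related work for multipliers.}
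Lemma~\ref{lem:S4} is a matrix counterpart of the planar $L^4$ estimate for
Bochner--Riesz multipliers, and its proof is guided by the arguments of Fefferman and C\'ordoba
\cite{Fef73,Cor}. Lai \cite{Lai} proved an operator-valued form of that estimate.
We give a short direct proof of the form that we need.
Theorem~\ref{thm:kakeya} adapts Fefferman's counterexample for the ball
multiplier \cite{Fef71}, which Parcet, de la Salle and Tablate \cite{PST}
carried over to Schur multipliers. What is new here is the summary, and
the two-way connection between such estimates and space.

\section{Proofs: Upper Bounds and Applications}

\subsection{Preliminary Tools: Probability Bounds}

Given scores $\ell_i>0$ and $\Lambda\ge1$, a \emph{sample} keeps each row $i$
independently with probability $q_i=\min\{1,\Lambda\ell_i\}$. Put $\xi_i=1/q_i$ if
row $i$ is kept, and $\xi_i=0$ otherwise.

\begin{lemma}\label{lem:sample}
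Let $Y_i$ be fixed matrices with at most $s$ rows and columns. Each of the
following conclusions fails with probability at most $2se^{-\Lambda/10}$.
\begin{enumerate}[label=(\alph*)]
\item If $\norm{Y_i}\le v\ell_i$, and both $\sum Y_iY_i\tp/\ell_i$ and
$\sum Y_i\tp Y_i/\ell_i$ have norm at most $v^2$, then
$\norm{\sum(\xi_i-1)Y_i}\le v/2$.
\item If $0\preceq Y_i\preceq a\ell_iI$ with $a>0$, and $Y=\sum Y_i$, then
$\frac12(Y-aI)\preceq\sum\xi_iY_i\preceq\frac12(3Y+aI)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} concerns a sum of
independent centered matrices of norm at most $b$, whose two matrix variances have norm
at most $\sigma^2$. The norm of the sum exceeds $t$ with probability at most
$2s\exp(-t^2/(2\sigma^2+2bt/3))$. Rows with $q_i=1$ contribute nothing, so (a) follows
with $b=v/\Lambda$, $\sigma^2=v^2/\Lambda$ and $t=v/2$. For (b), apply (a) with
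$v=1$ to $(Y+aI)^{-1/2}Y_i(Y+aI)^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}: Range Summary}

Put $m=s/d$, $\gamma=\gamma(d,s)$, $w=3\gamma/\sqrt m$ and $L=\lceil\log_22d\rceil$.
Replace the rows at each key by the square root of their Gram matrix. This
preserves every $U\tp D_RU$ and leaves $n\le d|\cZ|$ rows. Then multiply by
$1-1/(2m)$ and round the entries to $O(\ln(2s|\cZ|))$ bits, so that the result is
still a contraction and each $U\tp D_RU$ changes by $O(1/m)$. From now on $U$ is
this matrix.

\begin{lemma}[Landmarks]\label{lem:land}
There is a test matrix $\Phi$ with fewer than $s$ columns $D_{R_j}Ux_j$, where the $x_j$
have $O(\ln2d)$-bit entries, with the following property. For some orthogonal projector $\Pi$ onto a
subspace of the column space of $\Phi$, and some $h_i\ge0$ with $\sum h_i\le s/2$,
\[
\norm{(I-\Pi)D_RU}\le3w,\qquad
\norm{e_i\tp\Pi D_RU}\le2w\sqrt{h_i}\qquad\text{for all $R$ and $i$.}
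\]
\end{lemma}
\begin{proof}
Start with no columns, and let $K=\Phi\Phi\tp+w^2I$ throughout. Suppose that
$\norm{K^{-1/4}D_RU}>2\sqrt w$ for some $R$. Round a top right singular vector
towards zero, with error at most $1/2$, to get $x$. The test $\phi=D_RUx$ has
$\phi\tp K^{-1/2}\phi>w$. Append it to $\Phi$, and repeat.

Consider the potential $\tr K^{1/2}-nw$, which starts at zero and never exceeds
$\norm\Phi_*$. In a given step, shrink $\phi$ to a multiple $\psi$ with
$\psi\tp K^{-1/2}\psi=w$. Since $K\succeq w^2I$, we have $\psi\tp K^{-1}\psi\le1$, so
$K+\psi\psi\tp\preceq2K$. The trace of the square root is monotone and concave,
and the inverse square root is operator decreasing. Hence the potential grows by at least
\[
\tr(K+\psi\psi\tp)^{1/2}-\tr K^{1/2}
\ge\tfrac12\psi\tp(K+\psi\psi\tp)^{-1/2}\psi\ge\frac w{2\sqrt2}.
\]
A test matrix with at most $s$ columns has $\norm\Phi_*\le\gamma\sqrt{ds}=sw/3$. So the process
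stops in fewer than $s$ steps, and then $\norm{K^{-1/4}D_RU}\le2\sqrt w$ for all $R$.

Let $\Pi$ project onto the eigenvectors of $\Phi\Phi\tp$ with eigenvalue above
$w^2$. Then $\norm{(I-\Pi)K^{1/4}}\le2^{1/4}\sqrt w$, which gives the first
inequality. The second holds with $h_i=\norm{K^{1/4}\Pi e_i}^2/w$, and
$\sum h_i=\tr(\Pi K^{1/2})/w\le\sqrt2\norm\Phi_*/w\le s/2$.
\end{proof}

\paragraph{The summary.}
Let $W$, with rows $W_i\tp$, be an orthonormal basis of the column space of $\Phi$. Let
$\ell_i$ be the least power of two that is at least
\[
m\norm{u_i}^2+h_i+\norm{W_i}^2+1/n .
\]
Then $\sum\ell_i\le7s$. Set $\Lambda=\lceil10\ln(80Ls|\cR|)\rceil$. We store
\begin{enumerate}\itemsep0pt
\item the landmarks $(R_j,x_j)$ and the exact matrix $U\tp\Phi$;
\item $L+2$ independent samples, each kept row being recorded as $(z_i,u_i,\ell_i)$.
\end{enumerate}
With probability at least $9/10$ the samples have $O(L\Lambda s)$ rows in total. Every
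stored number has $O(\ln(2s|\cZ||\cR|))$ bits, so the size is as claimed.

Fix $R$ and let $M=U\tp D_RU$. The three steps below invoke
Lemma~\ref{lem:sample} $2L+2$ times, always for matrices determined by earlier
samples. By the choice of $\Lambda$, all these conclusions hold for all $R$ with probability at
least $9/10$. Note that the decoder can compute row $i$ of $\Phi$ and of $D_RU$ whenever row $i$ is stored.

\paragraph{Step 1: regress on the landmarks.}
Let $S=\mathrm{diag}(\sqrt{\xi_i})$ for the first sample. The decoder computes
$\hat C=(S\Phi)^\dagger SD_RU$. Let $Z=D_RU-\Phi\hat C$, with rows $\zeta_i\tp$. We claim that
\begin{equation}\label{eq:Z}
\norm Z\le9w,\qquad\norm{\zeta_i}\le9w\sqrt{\ell_i}.
\end{equation}
Let $Z_0=(I-\Pi)D_RU$. By Lemma~\ref{lem:land}, $\norm{Z_0}\le3w$, and row $i$ of $Z_0$
has norm at most $\norm{u_i}+2w\sqrt{h_i}\le3w\sqrt{\ell_i}$.
Lemma~\ref{lem:sample}(b), for the outer products of these rows and $a=9w^2$, gives $\norm{SZ_0}^2\le18w^2$.
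Lemma~\ref{lem:sample}(a), for $Y_i=W_iW_i\tp$ and $v=1$, gives
$W\tp S^2W\succeq I/2$. Thus $S$ is injective on the column space of $\Phi$, and the
regression reproduces $\Pi D_RU$ exactly:
\[
Z=Z_0-W(SW)^\dagger SZ_0,\qquad\norm{(SW)^\dagger SZ_0}\le6w .
\]
Since $\norm{W_i}^2\le\ell_i$, this proves \eqref{eq:Z}. We now have
\begin{equation}\label{eq:split}
M=(U\tp\Phi)\hat C+\sum_iu_i\zeta_i\tp ,
\end{equation}
and the decoder knows the first term, as well as $\zeta_i$ for each stored row.

\paragraph{Step 2: find the reliable triangle.}
The decoder builds nested orthogonal projectors $I=P_0\succeq P_1\succeq\dots\succeq P_L$ on $\R^d$.
Given $P_l$, let
\[
\Theta_l=\sum_i\frac{m\norm{P_l\zeta_i}^2}{81w^2\ell_i}\,u_iu_i\tp ,
\]
and let $\hat\Theta_l$ be the same sum weighted by the $\xi_i$ of a fresh sample. As
$m\norm{u_i}^2\le\ell_i$, term $i$ has trace at most
$\norm{P_l\zeta_i}^2/(81w^2)$. By \eqref{eq:Z} this is at most $\ell_i$, and also
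$\tr\Theta_l\le\rank P_l$. Lemma~\ref{lem:sample}(b) with $a=1$ gives
\[
\tr(P_l\hat\Theta_lP_l)\le2\rank P_l,\qquad\Theta_l\preceq2\hat\Theta_l+I .
\]
Let $P_{l+1}$ project onto the eigenvectors of $P_l\hat\Theta_lP_l$ with eigenvalue
above $4$, and put $Q_l=P_l-P_{l+1}$. The rank at least halves in each round, so $P_L=0$. Moreover,
\begin{equation}\label{eq:flag}
\norm{Q_l\Theta_lQ_l}\le9 .
\end{equation}

\paragraph{Step 3: estimate and reflect.}
With the last sample, the decoder forms
$F=(U\tp\Phi)\hat C+\sum\xi_iu_i\zeta_i\tp$. By \eqref{eq:split},
$Q_l(F-M)P_l=\sum(\xi_i-1)Y_i$ with $Y_i=Q_lu_i\zeta_i\tp P_l$. From \eqref{eq:Z} and $m\norm{u_i}^2\le\ell_i$,
\[
\norm{Y_i}\le\frac{9w}{\sqrt m}\,\ell_i,\qquad
\sum\frac{Y_i\tp Y_i}{\ell_i}\preceq\frac{P_lZ\tp ZP_l}m\preceq\frac{81w^2}mI,\qquad
\sum\frac{Y_iY_i\tp}{\ell_i}=\frac{81w^2}m\,Q_l\Theta_lQ_l .
\]
By \eqref{eq:flag}, Lemma~\ref{lem:sample}(a) applies with
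$v=27w/\sqrt m=81\gamma/m$. So $\norm{Q_l(F-M)P_l}\le v/2$ for every $l<L$. The output is
\[
\hat M_R=\sum_{l<L}\bigl(Q_lFP_l+P_{l+1}F\tp Q_l\bigr).
\]
If $F$ is replaced by the symmetric matrix $M$, term $l$ becomes
$P_lMP_l-P_{l+1}MP_{l+1}$ and the sum becomes $M$. Therefore
\[
\hat M_R-M=\sum_{l<L}Q_l(F-M)P_l+\Bigl(\sum_{l<L}Q_l(F-M)P_{l+1}\Bigr)\tp .
\]
The $Q_l$ have orthogonal ranges and $P_{l+1}=P_lP_{l+1}$, so each sum has norm at most $\sqrt L\,v/2$. Hence
$\norm{\hat M_R-M}\le81\sqrt L\,\gamma/m$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}

Storing a rounded Gram matrix for each key takes $O(d^2|\cZ|\ln(d|\cZ|/\eps))$
bits, which covers the second term of each minimum. For the first term we bound
$\gamma$. If $X$ has rows $x_j\tp$, then a test matrix has the form
\begin{equation}\label{eq:schur}
\Phi=\chi\circ(UX\tp),\qquad\chi_{ij}=\mathbf 1[z_i\in R_j],\qquad
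\norm U_F^2\le d,\quad\norm X_F^2\le s .
\end{equation}

\paragraph{Boxes.}
Put $\kappa=(C\ln\Delta)^k$. Each box is a disjoint union of at most $\kappa$ dyadic
boxes, and each key lies in at most $\kappa$ dyadic boxes. For a dyadic box $J$, let
$X_J$ keep the rows $j$ of $X$ for which $R_j$ uses $J$, and be zero elsewhere. Then
$\Phi=\sum_JD_JUX_J\tp$. By Cauchy--Schwarz,
$\norm\Phi_*\le\sum_J\norm{D_JU}_F\norm{X_J}_F\le\kappa\sqrt{ds}$.
Now use Theorem~\ref{thm:upper} with $s/d=\lceil C\kappa\sqrt{\ln2d}/\eps\rceil$.

\paragraph{Halfplanes.}
The main estimate is the following.

\begin{lemma}\label{lem:S4}
For any keys $z_i\in[\Delta]^2$, any halfplanes $R_j$ and any matrix $B$,
\[
\norm{\chi\circ B}_4\le C(\ln\Delta)^{5/4}\norm B_4 .
\]
\end{lemma}
\begin{proof}
A subset of the grid cut out by a halfplane is described by an affine function that is at
least $1$ on the subset and at most $-1$ on the other grid points. At a vertex of this linear
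system, the coefficients are at most $6\Delta^2$ in size, by Cramer's rule.
Constant columns of $\chi$ are trivial to treat. Split the others into four groups
according to the position and sign of the larger linear coefficient. By the triangle inequality it suffices
to treat one group. After scaling, and possibly swapping or reflecting the
coordinates, the keys are points $(x_i,y_i)\in[-1,1]^2$ and
\[
\chi_{ij}=\mathbf 1[t_{ij}>0],\qquad t_{ij}=y_i-a_jx_i-b_j,\qquad
|a_j|\le1,\qquad\frac1{6\Delta^3}\le|t_{ij}|\le4 .
\]
Fix a smooth $\vartheta$ supported in $[1/2,2]$ with
$\sum_{\delta\in2^\Z}\vartheta(t/\delta)=1$ for $t>0$. Only $O(\ln\Delta)$ values of
$\delta$ contribute to $\chi$. It is enough to show, for each of them, that the matrix
$E_{ij}=\vartheta(t_{ij}/\delta)B_{ij}$ satisfies
\begin{equation}\label{eq:onescale}
\norm E_4^4=\sum_{i,i'}\Bigl(\sum_jE_{ij}E_{i'j}\Bigr)^2\le C\ln\Delta\cdot\norm B_4^4 .
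\end{equation}
Assign to the pair $(i,i')$ the least $\rho\in\{\delta,2\delta,4\delta,\dots\}$ with
$|x_i-x_{i'}|\le\rho$. There are $O(\ln\Delta)$ classes, and we fix one. For
$\pi=(x_0,a_0,y_0)\in\rho\Z\times(\delta/\rho)\Z\times\delta\Z$, introduce the local coordinates
\[
\bar x_i=\frac{x_i-x_0}\rho,\quad
\bar y_i=\frac{y_i-y_0-a_0(x_i-x_0)}\delta,\quad
\bar a_j=\frac{(a_j-a_0)\rho}\delta,\quad
\bar b_j=\frac{a_jx_0+b_j-y_0}\delta .
\]
They satisfy $t_{ij}/\delta=\bar y_i-\bar a_j\bar x_i-\bar b_j$. Let $E_\pi$ and $B_\pi$ be the
submatrices with rows $|\bar x_i|,|\bar y_i|\le21$ and columns
$|\bar a_j|,|\bar b_j|\le21$. We make three observations.

First, the class contributes at most $\sum_\pi\norm{E_\pi}_4^4$ to
\eqref{eq:onescale}. Take a pair in the class, and call $j$ \emph{common} if
$|t_{ij}|,|t_{i'j}|\le2\delta$. Only common $j$ contribute. Given one of them, $j_0$,
choose $x_0,a_0,y_0$ in turn so that $|\bar x_i|,|\bar a_{j_0}|,|\bar b_{j_0}|\le1$. Then
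$|\bar x_{i'}|\le2$ and $|\bar y_i|,|\bar y_{i'}|\le5$. The line of any other common $j$ is
within $4\delta$ of that of $j_0$ at both $x_i$ and $x_{i'}$. So
$|a_j-a_{j_0}|\le16\delta/\rho$, where for $\rho=\delta$ we use $|a_j-a_{j_0}|\le2$ instead.
Hence $|\bar a_j|\le17$ and $|\bar b_j|\le21$. The inner sum for $(i,i')$ is therefore
the $(i,i')$ entry of $E_\pi E_\pi\tp$.

Second, $\norm{E_\pi}_4\le C\norm{B_\pi}_4$. On $[-21,21]^4$, the function
$\vartheta(\bar y-\bar a\bar x-\bar b)$ agrees with a fixed smooth compactly supported function
on $\R^4$, whose Fourier transform is integrable. By Fourier inversion, $E_\pi$ is an
integral, of bounded total weight, of matrices $DB_\pi D'$ with $D,D'$ diagonal and unitary.

Third, $\sum_\pi\norm{B_\pi}_4^4\le C\norm B_4^4$. An entry $(i,j)$ belongs to at most
$43^3$ of the submatrices, as one sees by choosing $x_0,a_0,y_0$ in turn. So the linear map
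$B\mapsto\bigoplus_\pi B_\pi$ is bounded by a constant in the Frobenius norm. It does not increase
the spectral norm. By the Riesz--Thorin theorem for Schatten norms, it is bounded by a constant in $\norm\cdot_4$.

Summing over the classes proves \eqref{eq:onescale}.
\end{proof}

The map $B\mapsto\chi\circ B$ is self-adjoint for the trace inner product, so the
lemma also holds for the dual norm $\norm\cdot_{4/3}$. Put $\kappa=C(\ln\Delta)^{5/4}$.
By \eqref{eq:schur} and H\"older's inequality, using $\rank\Phi\le s$ and $\rank(UX\tp)\le d$,
\[
\norm\Phi_*\le s^{1/4}\norm\Phi_{4/3}\le\kappa s^{1/4}\norm{UX\tp}_{4/3}
\le\kappa(sd)^{1/4}\norm{UX\tp}_F\le\kappa s^{3/4}d^{1/4}.
\]
Thus $\gamma(d,s)\le\kappa(s/d)^{1/4}$. There are $O(\Delta^4)$ distinct ranges, and
Theorem~\ref{thm:upper} with $s/d=\lceil(C\kappa\sqrt{\ln2d}/\eps)^{4/3}\rceil$ finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:app}: Embedding, Regression and Streams}

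Let $\tilde A=(A\tp A)^{1/2}$ and $U=A\tilde A^\dagger$, so that $U$ is a contraction,
$A=U\tilde A$ and $\norm{\tilde Ax}=\norm{Ax}$. Encode $U$ with error $\eps/2$.
Symmetrize $\hat M_R$ and set its negative eigenvalues to zero, which at most doubles the error.
Then $\tilde A_R=\hat M_R^{1/2}\tilde A$ proves (i).

By \eqref{eq:goal}, the form $\norm{\tilde A_Rv}^2+\theta\norm{\tilde Av}^2$ is within a
factor $1\pm\eps/\theta$ of $\norm{A_Rv}^2+\theta\norm{Av}^2$. Minimizing it over the feasible
$v=(x,1)$ proves (ii).

For (iii), keep at most one block of each size $2^j$, as in \cite{BS}. A block is stored as its
exact Gram matrix and its code with error $\eps'=c\eps/\ln n$. To merge two blocks, replace each
by any $b$-bit keyed matrix of that size with the same stored description, concatenate, and encode.
This preserves the total Gram matrix of the blocks, and changes that of any range by at most
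$2\eps'$ times the total, in the semidefinite order. The blocks merged at one level are disjoint, and there are at most $\log_2n$ levels. \qed

\section{Proofs: Lower Bounds}

\subsection{Preliminary Tools: From Singular Values to Bits}

\begin{lemma}\label{lem:bits}
Suppose that a contraction with $d_1$ columns has a test matrix $\Phi$ with $s$ columns
and $\sigma_t(\Phi)\ge\tau>0$, where $t\ge d_1$. Then for all $d\ge2d_1$,
\[
\bits\bigl(d,\ c\tau\sqrt{d_1/s}\bigr)\ge c\,(t/d_1)\,d^2 .
\]
\end{lemma}
\begin{proof}
A block diagonal sum of $\lfloor d/(2d_1)\rfloor$ copies multiplies $d_1,s,t$ by that number and
preserves $\tau$. Since zero columns can be added, we may assume that $d=2d_1$.

At least half of all $t\times d_1$ sign matrices have norm at most $C\sqrt t$. A Hamming
ball of radius $td_1/4$ holds at most a fraction $e^{-td_1/8}$ of the sign matrices. Choosing greedily and
rescaling, we get $2^{ctd_1}$ matrices $H$ with $\norm H\le1$ and pairwise distances
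$\norm{H-H'}_F\ge c\sqrt{d_1}$. (For small $td_1$, take a pair $\pm H$.)

Let $U$ be the given contraction and let $V$ hold the top $t$ left singular vectors of $\Phi$. Consider the
contractions $[U,VH]/\sqrt2$, with the keys of $U$. The Gram matrix of a range $R$
has the off-diagonal block $\frac12H\tp V\tp D_RU$. If $H\ne H'$ receive the same code with error $\eps$,
then $\norm{(H-H')\tp V\tp\phi}\le4\eps$ for every test $\phi$ of $U$. Hence
\[
4\eps\sqrt s\ge\norm{(H-H')\tp V\tp\Phi}_F\ge\tau\norm{H-H'}_F\ge c\tau\sqrt{d_1}.
\]
For smaller $\eps$, all the codes are distinct.
\end{proof}

\begin{lemma}\label{lem:count}
If $\Gamma$ has $s$ columns, $\norm\Gamma_*\ge as\nu$ and $\norm\Gamma_F^2\le s\nu^2$, then at
least $a^2s/4$ of its singular values are at least $a\nu/2$.
\end{lemma}
\begin{proof}
If there are $t$ such values, then $as\nu\le as\nu/2+\sqrt{ts}\,\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}: Converse}

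Let $\Phi$ be a test matrix with $s$ columns, so that $\norm\Phi_F^2\le s$. Its top $d$ singular
values sum to at most $\sqrt{ds}$. For $t\ge d$ with $\sigma_t>0$, put
$\eps=c\sigma_t\sqrt{d/s}<1$. Lemma~\ref{lem:bits} gives $ctd\le Kd^2\eps^{-p}$, that is,
$\sigma_t\le C\sqrt{s/d}\,(Kd/t)^{1/p}$. Now use
$\sum_{t\le s}t^{-1/p}\le Cs^{1-1/p}\ln2s$. \qed

\subsection{Wave Packets}\label{sec:packets}

Both halfspace lower bounds use one construction. Divide
$\Omega=[-\frac12,\frac12]^k$ into $\Delta^k$ equal cells, one for each key. Regard the complex space
$L^2(\Omega)\subset L^2(\R^k)$ as a real Hilbert space. A linear map
$U:\R^{d_1}\to L^2(\Omega)$ of norm at most one becomes a contraction once we choose, for each
cell, an orthonormal basis of the restrictions of its image to that cell. For a halfspace $\cH$,
the cells with centers in $\cH$ form a range. Its matrix $D_R$ acts as multiplication by the indicator
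of the union $\tilde\cH$ of these cells.

Fix Schwartz functions $\alpha\ne0$ on $\R$ and $\beta$ on $\R^{k-1}$, with the Fourier convention
$e^{2\pi i\xi\cdot z}$. We require that $0\le\hat\alpha\le1$ be supported in $[0,1]$, that $\hat\beta$ be
supported in the unit ball, and that $\norm\beta_{L^2}=1$ and $\int\beta\ne0$. Let
$\alpha^*(t)=e^{4\pi it}\alpha(t)$. Then
\begin{equation}\label{eq:nonzero}
c_0=\int_0^\infty\alpha\,\overline{\alpha^*}\ne0,\qquad c_1=\int_0^\infty\alpha^*\ne0 .
\end{equation}
Indeed, each integrand $f$ has $\hat f\ge0$, supported in $[-3,-1]$ or in $[2,3]$, and so
$\int_0^\infty f=-\int\hat f(\xi)/(2\pi i\xi)\,d\xi\ne0$.

Take an admissible family of $\delta$-tubes. Let $N$ be a large constant, put
$\lambda=N/\delta$, and assume that $\Delta\ge N^2\lambda$. An index $j$ consists of a tube, with base $\xi$ and
direction $\omega$, and an integer $1\le b\le\lambda/4$. Let $s$ be the number of indices.
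Writing $z^\perp\in\R^{k-1}$ for the component of $z$ orthogonal to $\omega$, define
\[
\psi_j(z)=e^{2\pi i\lambda\xi\cdot z}\,\lambda^{1/2}\alpha(\lambda\,\omega\cdot z-b)\,
N^{(k-1)/2}\beta(Nz^\perp),\qquad
\cH_j=\{z:\lambda\,\omega\cdot z\ge b\}.
\]
Define $g_j$ in the same way with $\alpha^*$ in place of $\alpha$. We need three facts, whose
constants do not depend on $N$.
\begin{enumerate}[label=(P\arabic*)]
\item $\hat\psi_j$ is supported in $\lambda T$ and $\hat g_j$ in $\lambda(T+2\omega)$, where $T$ is the
tube of $j$. Both functions have $L^2$-norm at most one.
\item The map $G:(v_j)\mapsto\sum v_jg_j$ has norm at most one. For different tubes the $g_j$ are
orthogonal, by admissibility. For one tube, use Plancherel's theorem and the fact that
$|\widehat{\alpha^*}|\le1$ is supported in an interval of length one.
\item The center $b\omega/\lambda$ is within $1/4$ of the origin, and $\lambda\ge N$. So rapid decay gives
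\[
\sum_{\nu\in\Z^k\setminus0}\norm{\psi_j}_{L^2(\Omega+\nu)}\le\frac CN,\qquad
\norm{g_j}_{L^1(\Omega^c)}\le\frac CN\norm{g_j}_{L^1}.
\]
The sets $\tilde\cH_j$ and $\cH_j\cap\Omega$ differ only within distance $\sqrt k/\Delta$ of the boundary of $\cH_j$.
Since $\alpha$ is bounded and $\lambda/\Delta\le N^{-2}$, on this slab $\psi_j$ has $L^2$-norm at most $C/N$ and $g_j$ has $L^1$-norm at most
$(C/N)\norm{g_j}_{L^1}$.
\end{enumerate}
Let $\Phi$ have tests $\phi_1,\dots,\phi_s$ as columns. Multiply each $g_j$ by a phase so that
$\ip{\phi_j,g_j}\ge0$, and let $\Gamma=G\tp\Phi$ be the real matrix with entries
$\mathrm{Re}\ip{\phi_j,g_l}$. By (P2),
\begin{equation}\label{eq:Gamma}
\sigma_t(\Phi)\ge\sigma_t(\Gamma)\ \text{ for all }t,\qquad
\norm\Gamma_*\ge\tr\Gamma=\sum_j|\ip{\phi_j,g_j}| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bounds}

\paragraph{Boxes.}
Take one column with entries $t^{-1/2}$ at $t\le\Delta^k$ distinct keys. Single keys are boxes, and they give
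$t$ orthogonal tests of norm $t^{-1/2}$. Lemma~\ref{lem:bits} yields
$\bits(d,c/t)\ge ctd^2$. Choose $t=\min\{\lfloor c/\eps\rfloor,\Delta^k\}$.

\paragraph{Halfplanes.}
Let $k=2$ and $\delta\le1/4$. Take the tubes with base $0$ whose directions make the angles
$4\delta,8\delta,\ldots\le1$ with the first axis. A shift stays within angle $\delta/2$ of its
direction, so the family is admissible. Let $d_1=1$, let $U$ map $1$ to $\mathbf 1_\Omega$, and let
$\phi_j=\mathbf 1_{\tilde\cH_j}$. By \eqref{eq:nonzero},
\[
\Bigl|\int_{\cH_j}g_j\Bigr|=(\lambda N)^{-1/2}\,\Bigl|c_1\int\beta\Bigr|=c\norm{g_j}_{L^1}.
\]
By (P3), we can fix $N$ so that replacing $\cH_j$ by $\tilde\cH_j$ loses at most half of this. Then
$|\ip{\phi_j,g_j}|\ge c\sqrt\delta$, and $s$ is of order $\delta^{-2}$.

All the $\hat g_l$ vanish on $\{\norm\xi<\lambda\}$, so (P2) gives
$\norm{G\tp\phi_j}^2\le\int_{\norm\xi\ge\lambda}|\hat\phi_j|^2$. The indicator $f$ of the convex set
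$\cH_j\cap\Omega$ satisfies $\norm{f(\cdot+h)-f}_{L^2}^2\le C\norm h$. Averaging over $\norm h\le1/\lambda$ and using
Plancherel's theorem gives $\int_{\norm\xi\ge\lambda}|\hat f|^2\le C/\lambda$. Also
$\norm{\phi_j-f}_{L^2}^2\le C/\Delta$. Hence $\norm\Gamma_F^2\le Cs\delta$.

By \eqref{eq:Gamma} and Lemma~\ref{lem:count}, $\Phi$ has at least $cs$ singular values of size at
least $c\sqrt\delta$. Lemma~\ref{lem:bits} now gives
\[
\bits(d,c\delta^{3/2})\ge c\,d^2\delta^{-2}\qquad\text{whenever }\Delta\ge C/\delta .
\]
Choose $\delta=C\max\{\eps^{2/3},1/\Delta\}$. If this exceeds $1/4$, then $\mu$ is bounded, and the
instance above with a single key ($t=1$) suffices. \qed

\subsection{Proof of Theorem~\ref{thm:kakeya}: Compressed Tubes}

Group the tubes by the unit lattice cube that contains the base. A point lies in
tubes from at most $C$ groups, so some group has compression at least $r/C$. Keep only that group.
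Its shifts are disjoint and lie in a ball of bounded radius, so it has at most $C\delta^{1-k}$ tubes.

Let $\mathcal E=\lambda\bigcup T$. By averaging, we can translate the family so that $\mathcal E$ contains at most $|\mathcal E|$
points of $\Z^k$. Let $U$ be an isometry onto the trigonometric polynomials on $\Omega$ with
frequencies in $\mathcal E\cap\Z^k$, a space of real dimension at most $2|\mathcal E|$. By (P1) and Poisson summation,
this space contains every periodization $\psi_j^\circ=\sum_{\nu\in\Z^k}\psi_j(\cdot+\nu)$.
By (P3), for large $N$ we have $\norm{\psi_j^\circ}_{L^2(\Omega)}\le2$, so that
$\phi_j=\frac12\mathbf 1_{\tilde\cH_j}\psi_j^\circ$ is a test. Again by (P3),
\[
\norm{2\phi_j-\mathbf 1_{\cH_j}\psi_j}_{L^2}\le C/N,\qquad\text{while}\qquad
|\ip{\mathbf 1_{\cH_j}\psi_j,g_j}|=|c_0| .
\]
Fix $N$ so that $|\ip{\phi_j,g_j}|\ge|c_0|/4$. Then $\norm\Gamma_*\ge cs$ and $\norm\Gamma_F^2\le s$.
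By \eqref{eq:Gamma} and Lemma~\ref{lem:count}, $\sigma_t(\Phi)\ge c$ for some $t\ge cs$.

It remains to count dimensions. Each tube contributes $\lfloor\lambda/4\rfloor$ indices, and $\lambda T$ has
volume at most $C\lambda$. Hence $s\le C\delta^{-k}$ and $2|\mathcal E|\le Cs/r$. A compression is at most the number of
tubes, so $r\le Cs$. We can therefore add zero columns to $U$ until their total number $d_1$ is of order $s/r$.
For $r\ge C$ we have $d_1\le t\le s$. Lemma~\ref{lem:bits} applies with $\tau=c$, with
$\sqrt{d_1/s}\ge c/\sqrt r$ and with $t/d_1\ge cr$, and gives the theorem. \qed

\end{document}
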